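# VIOLATION-FREE EXPLORATION FOR GAUSSIAN PROCESS SAFETY FILTERS AT ANY MARGIN AND NOISE LEVEL, WITH NEAR-OPTIMAL SAMPLING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safety filters that combine control barrier functions (CBFs) with Gaussian process (GP) models need online data to remain feasible. Event-triggered structured exploration collects such data without violating the CBF inequality. Its guarantee, however, requires the CBF margin $\theta$ to exceed a threshold set by the prior variance and the noise, no matter how fast the controller runs. We remove this requirement. For every margin $\theta>0$, noise level $R$, continuous kernel and convex body of inputs in $\mathbb R^m$, we give an event-triggered scheme that, with high probability, satisfies the CBF inequality at all times and explores during finitely many steps. On the unit ball, a sampling time of order $\theta/(L(m+m^2R^2/\theta^2))$ suffices up to logarithms, where $L$ bounds the rate of change of the constraint. We prove a matching lower bound for all sampled-data controllers whose state sensor has an arbitrarily small error. The term $m$ is necessary even with exact states. For squared exponential kernels the scheme uses $\tilde O(m+m^2R^2/\theta^2)$ labels, which is also optimal under such sensor errors.

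## 1 INTRODUCTION

A robot with an inaccurate model has to learn which inputs are safe while it is already moving. A common approach is to learn the CBF constraint (Ames et al., 2017) with a GP and to project a nominal input onto the inputs that the GP certifies. This set can become empty in unfamiliar states, so the controller must explore. Exploration is subject to the same constraint, and the constraint changes while it is being measured.

**Related Work.** Castañeda et al. (2025) retain feasibility by sampling along a safe direction, with inputs that may have to be arbitrarily large. Lederer et al. (2026) give sampled-data guarantees when the sign of the input gain is known. Capone et al. (2025) need no known safe input, but their system must start strictly inside the safe set, and their exploratory inputs may violate the CBF inequality.

The closest work is Anonymous (2027), who perturb a safe anchor input in orthogonal directions and thereby keep the CBF inequality valid during exploration. For inputs in the unit ball, their Theorem 1 proves safety for small sampling times, provided that

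$$\theta>2\beta\sqrt{(m+1)^3\sigma_{\phi,0}^2+2(m+1)^3\underline\sigma^2/\epsilon^2}.\tag{1}$$

Here $\beta$ is the confidence multiplier, $\sigma^2_{\phi,0}$ is the prior variance of the drift error, and $\underline\sigma^2$ bounds the variance left after one measurement. The parameter $\epsilon$ is a reserve of control authority. Faster sampling does not help to satisfy (1). The condition forces both the drift error and the uncertainty after a single label to be of order at most $\theta/m^{3/2}$.

Safe Bayesian optimization and safe linear bandits (Sui et al., 2015; Amani et al., 2019) treat fixed constraints. For changing constraints, the method of Li et al. (2024) terminates if its certified set becomes empty, and Hamoud et al. (2025) use exact constraint observations. Saligrama (2026) derives regret lower bounds from the information that can be collected safely. These works do not determine how fast a controller must sample to follow a noisy constraint without violating it.

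**Contributions.** We keep the principle of event-triggered exploration around a safe anchor, and change the exploratory inputs and the trigger.

1. We prove safety for all time, with no violation of the CBF inequality. The result needs neither (1), a reserve $\epsilon$, nor an assumed bound on the number of samples, and it covers general convex input sets.
2. We bound the conservatism of the filter by an arbitrarily small tolerance.
3. We remove a factor $m^4/\epsilon^2$ from the leading term of the sample bound of Anonymous (2027).
4. We prove lower bounds on the ball that match our sampling time and, for squared exponential kernels, our number of labels, up to logarithms.

Section 2 states the problem and Section 3 the algorithm. Section 4 contains the guarantees, which are proved in Appendix A.

## 2 PROBLEM FORMULATION

Let

$$\dot x=f(x)+G(x)u,\tag{2}$$

where $f$ and $G$ are unknown and locally Lipschitz on an open set $\mathcal X\subset\mathbb R^n$. The input set $\mathcal U$ is a compact convex subset of the unit ball of $\mathbb R^m$ with nonempty interior. The safe set $\mathcal C=\{x\in\mathcal X:h(x)\ge0\}$ is compact, $h$ is continuously differentiable, and $x(0)\in\mathcal C$. For an extended class-$\mathcal K_\infty$ function $\alpha$, put

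$$c(x,u)=\nabla h(x)^\top\big(f(x)+G(x)u\big)+\alpha(h(x))=\phi(x)+\psi(x)^\top u.\tag{3}$$

The CBF inequality is $c\ge0$. A known nominal model defines $\tilde c$ in the same way, and we write $c-\tilde c=\Delta\phi+\Delta\psi^\top u$. Inputs are held constant between the instants $t_k=kT_s$.

**Assumption 1 (Data Collection).** At $t_k$, the controller reads $\hat x_k\in\mathcal C$ with $\|\hat x_k-x(t_k)\|\le\bar e$ and chooses $u_k$. It may then request the label $y_k=(c-\tilde c)(x(t_k),u_k)+\omega_k$. The noise is i.i.d. and $R$-sub-Gaussian, and $(\omega_j)_{j\ge k}$ is independent of everything up to the choice of $u_k$.

The case $\bar e=0$ is the measurement model of Anonymous (2027).

**Assumption 2 (Regularity).** For continuous kernels $k_\phi,k_{\psi_1},\dots,k_{\psi_m}$ and a known $B>0$, the reproducing kernel Hilbert space norms satisfy $\|\Delta\phi\|_{k_\phi}^2+\sum_i\|\Delta\psi_i\|^2_{k_{\psi_i}}\le B^2$. The functions $c$, $\tilde c$ and $c-\tilde c$ are $L'$-Lipschitz in $x\in\mathcal C$, uniformly in $u\in\mathcal U$.

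Let $L>0$ be a known bound on the product of the Lipschitz constant of $c$ and the maximal speed of (2) on $\mathcal C\times\mathcal U$. While the state remains in $\mathcal C$,

$$|c(x(t),u)-c(x(t'),u)|\le L|t-t'|\qquad\text{for all }u\in\mathcal U.\tag{4}$$

We write $\rho=LT_s$.

**Assumption 3 (Robust Feasibility).** For a known $\theta>0$, we have $\max_{u\in\mathcal U}c(x,u)\ge\theta$ for all $x\in\mathcal C$.

The first input is applied before any label arrives, so some initial knowledge is needed.

**Assumption 4 (Initial Input).** An input $u_\circ\in\mathcal U$ and a number $\theta_\circ\ge\theta/2$ with $c(x(0),u_\circ)\ge\theta_\circ$ are known.

This assumption concerns only the initial state. Define $\operatorname{osc}(g)=\max_{u,u'\in\mathcal U}g^\top(u-u')$, and fix known $\psi_\circ$ and $W$ with $\operatorname{osc}(\psi(x(0))-\psi_\circ)\le W$. Assumption 2 always supplies such a pair.

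**Problem Setting:** We look for the largest sampling time at which a controller can maintain the CBF inequality forever. Apart from finitely many steps, the controller should act as a minimally invasive filter for a nominal policy $\pi_{\rm nom}$.

## 3 CAP EXPLORATION FOR GAUSSIAN PROCESS SAFETY FILTERS

The algorithm uses two estimators. The GP of Section 3.1 stores what has been learned and defines the filter. The local estimator of Section 3.2 follows the current direction $\psi(x(t))$ and keeps exploration safe while the GP is inaccurate.

### 3.1 Safety Filters with Gaussian Process Constraints

Following Castañeda et al. (2025), we model $c-\tilde c$ by a zero-mean GP with kernel

$$k\big((x,u),(x',u')\big)=k_\phi(x,x')+\sum_{i=1}^m u_ik_{\psi_i}(x,x')u_i'$$

and regularization parameter $\sigma_{\rm on}^2>0$. Let $\hat c=\hat\phi+\hat\psi^\top u$ be $\tilde c$ plus the posterior mean. Let $b=\beta\sigma$, where $\sigma$ is the posterior standard deviation. Let $\gamma_N$ be the maximum of $\log\det(I+\sigma_{\rm on}^{-2}K)$ over Gram matrices $K$ of at most $N$ points of $\mathcal C\times\mathcal U$.

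Fix $\delta\in(0,1)$ and a tolerance $\zeta\in(0,\theta/128]$. Choose $\sigma_{\rm on}$, an integer $\bar N$ and $\beta$ such that

$$\beta=2B+\frac{R}{\sigma_{\rm on}}\sqrt{\gamma_{\bar N}+2\log\frac2\delta},\qquad \bar N\log\Big(1+\frac{\zeta^2}{\beta^2\sigma_{\rm on}^2}\Big)>\gamma_{\bar N}.\tag{5}$$

Such a choice always exists (Lemma 1). The filter is

$$\min_{u\in\mathcal U}\|u-\pi_{\rm nom}(\hat x_k)\|^2\quad\text{s.t.}\quad\hat c(\hat x_k,u)-b(\hat x_k,u)\ge3\rho.\tag{6}$$

This problem is convex. It is a second-order cone program when $\mathcal U$ is a ball or a polytope.

### 3.2 Event-Triggered Learning with Cap Exploration

**Caps.** For $p\in\mathbb R^m$, define

$$\operatorname{gap}_p(u)=\max_{u'\in\mathcal U}p^\top(u'-u),\qquad \mathcal E_p=\{u\in\mathcal U:\operatorname{gap}_p(u)\le1\},\qquad \|g\|_p=\max_{u,u'\in\mathcal E_p}g^\top(u-u').\tag{7}$$

The cap $\mathcal E_p$ has nonempty interior, so $\|\cdot\|_p$ is a norm, and $\|g\|_p\le\operatorname{osc}(g)$. An unsubscripted norm on $\mathbb R^d$ is Euclidean.

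Put $\nu=\theta/8$. The local estimator maintains a vector $p$ that is close to $\psi(x(t))/\nu$ in the norm $\|\cdot\|_p$. This accuracy suffices to make the whole cap safe, and it can be restored from measurements inside the cap. A thin cap costs no extra samples, because the required accuracy is measured on the same cap.

Lemma 3 provides $2m$ pairs $u_i^\pm\in\mathcal E_p$ such that the matrix $Z$ with rows $z_i^\top=(u_i^+-u_i^-)^\top$ satisfies

$$\|g\|_p\le\|Zg\|\le\chi\operatorname{osc}(g)\qquad\text{for all }g\in\mathbb R^m.\tag{8}$$

Here $\chi=\sqrt2$ for the unit ball, where the pairs are explicit, and $\chi=\sqrt{2m}$ in general. Differences of labels within a pair eliminate $\phi$.

**Trigger.** Let $\mathcal A_k=\{u\in\mathcal U:\hat c(\hat x_k,u)\ge3\rho+\zeta\}$. Exploration is triggered unless

$$\max_{u\in\mathcal U}\hat c(\hat x_k,u)\ge\theta/2\qquad\text{and}\qquad b(\hat x_k,u)\le\zeta\ \text{ for all }u\in\mathcal A_k.\tag{9}$$

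**GP probe.** Suppose that (9) fails, and let $v$ maximize $p^\top u$ on $\mathcal U$. If $b(\hat x_k,v)\ge\zeta$, the probe is $v$. Otherwise, choose $u'\in\mathcal A_k$ with $b(\hat x_k,u')>\zeta$. The probe is then a point of the segment $[v,u']$ at which $b(\hat x_k,\cdot)=\zeta$.

**Start-up.** Initially, $\mathcal U$ is contracted towards $u_\circ$ by a factor $\lambda=2^{-J}$, which doubles after each batch of measurements. The number $J$ of doublings and the number $r$ of repetitions per pair are

$$J=\min\{j\in\mathbb N_0:2^j\ge32W/\theta\},\qquad r=\Big\lceil1+2^{19}\frac{R^2}{\theta^2}\Big(m+\log\frac{2(\bar N+J)}\delta\Big)\Big\rceil.\tag{10}$$

**Algorithm 1: Safe Event-Triggered Learning with Cap Exploration**

Set $\lambda=2^{-J}$ and $p=\lambda\psi_\circ/\nu$. The GP has no data and no batch is open. Repeat the following.

- **Filter step.** If $\lambda=1$ and (9) holds, apply the solution of (6) for one step. Set $p\leftarrow\hat\psi(\hat x_k)/\nu$ and discard any open batch.
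- **Exploration round (three steps).** Otherwise:
  1. If no batch is open, open one and fix pairs satisfying (8) for the current $p$.
  2. If $\lambda<1$, apply $u_\circ$. If $\lambda=1$, apply the GP probe $u_k$ and add $((\hat x_k,u_k),y_k)$ to the GP.
  3. Take the next pair $i$ in cyclic order. At the next two steps $l$ and $l+1$, apply $(1-\lambda)u_\circ+\lambda u_i^+$ and $(1-\lambda)u_\circ+\lambda u_i^-$. Record $(Y_l-Y_{l+1})/\nu$, where $Y_l=y_l+\tilde c(\hat x_l,u_l)$.
  4. If every pair now has $r$ records, let $\bar d\in\mathbb R^{2m}$ collect their averages. Set $p\leftarrow(Z^\top Z)^{-1}Z^\top\bar d$ and close the batch. If the closed batch had $\lambda<1$, also double both $p$ and $\lambda$.

A run is stopped and counted as a failure if the state leaves $\mathcal C$ or a prescribed input does not exist.

The algorithm has two further precedents. Experimental designs on differences of nearly optimal actions are used in best-arm identification (Soare et al., 2014; Fiez et al., 2019). Sampling uncertain inputs that are known to be safe is the principle of Sui et al. (2015).

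## 4 THEORETICAL GUARANTEES

Section 4.1 treats safety, Section 4.2 the number of labels, and Section 4.3 the optimality of both results.

### 4.1 Closed-Loop Safety and Recursive Feasibility

**Theorem 1 (Probabilistic Safety at Any Margin).** *Suppose that Assumptions 1–4 hold, the parameters satisfy (5) and (10), and*

$$T_s\le\frac1L\min\Big\{\frac{\theta}{2^{12}m(r+\chi)},\ \frac{\theta_\circ}{24mrJ}\Big\},\qquad L'\bar e\le\min\Big\{\rho,\ \frac{B\sigma_{\rm on}}{\sqrt{\bar N}}\Big\}.\tag{11}$$

*The second bound on $T_s$ is omitted if $J=0$. Then, with probability at least $1-\delta$, Algorithm 1 runs forever and has the following properties.*

1. *For all $t\ge0$, we have $x(t)\in\mathcal C$ and $c(x(t),u(t))>0$.*
2. *At every filter step, (6) is feasible. Its feasible set contains every $u\in\mathcal U$ with $c(\hat x_k,u)\ge3\rho+2\zeta$.*

The condition on $\bar e$ holds automatically for exact states. In contrast to (1), the hypotheses can then be met for every margin, prior variance and noise level by reducing $T_s$. By the second statement, the filter changes the nominal input no more than an exact-model filter whose constraint is tightened by $3\rho+2\zeta$.

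On the ball, the first bound on $T_s$ has order

$$\frac{\theta}{L\Big(m+m\big(m+\log\frac{\bar N+J}{\delta}\big)R^2/\theta^2\Big)}.\tag{12}$$

The kernel and $B$ enter only through the logarithm and through $L$. The start-up bound costs at most a further factor of order $J$.

The initial condition of Anonymous (2027) implies Assumption 4 and makes the start-up bound redundant. To see this, let $b_0$ be their largest confidence width at $x(0)$, and let $H$ be the predicted constraint value of their anchor. Their inactive trigger gives $H>3b_0$. On their confidence event, their margin assumption gives $H\ge\theta-b_0$. We can therefore take

$$\theta_\circ=\max\{2b_0,\theta-2b_0\}\ge\theta/2,\qquad W=2b_0\le\theta_\circ.$$

Then $J\le5+\log_2(2\theta_\circ/\theta)\le10\theta_\circ/\theta$, so the first term attains the minimum in (11).

### 4.2 Sample Complexity of Event-Triggered Learning

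**Theorem 2 (Sample Complexity).** *Algorithm 1 spends at most $3\bar N+6mrJ$ steps exploring and requests no labels at other steps. The inequality in (5) holds whenever*

$$\bar N>\gamma_{\bar N}\big(1+\beta^2\sigma_{\rm on}^2/\zeta^2\big).\tag{13}$$

*For squared exponential kernels with $R>0$, $\sigma_{\rm on}=R/B$ and $\zeta=\theta/128$, one can choose $\bar N$ so that the number of labels is $\tilde O(m+m^2R^2/\theta^2)$.*

The notation $\tilde O$ hides powers of logarithms of the parameters. It also hides constants that depend on $n$, $\mathcal C$ and uniform bounds on the kernel hyperparameters.

The label bound in Theorem 2 of Anonymous (2027) contains a term of order at least $m^4\gamma\beta^2\sigma_{\rm on}^2/(\epsilon^2\theta^2)$. The corresponding term in (13) is of order $\gamma\beta^2\sigma_{\rm on}^2/\theta^2$ when $\zeta=\theta/128$.

### 4.3 Optimality

Define

$$N_*=m+m\big(m+\log(1/\delta)\big)R^2/\theta^2.$$

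A controller is any causal, possibly randomized rule that chooses held inputs from the observations in Assumption 1.

**Theorem 3 (Lower Bounds).** *There is an absolute constant $C$ with the following property. Let $\mathcal U$ be the unit ball and let all base kernels be $e^{-\|x-x'\|^2/2}$. Fix $\theta,L,T_s>0$, $B\ge256\theta$, $R,\bar e\ge0$ and $\delta\in(0,1/16]$.*

*There is a family of planar systems that satisfy Assumptions 1–4 with these constants, Gaussian noise, $L'=2B$ and $W=0$. Its members share $h$, $\alpha$, the nominal model and $x(0)$. If one controller keeps each member in $\mathcal C$ with probability at least $1-\delta$, then the following hold.*

1. *$T_s\le C\theta/(Lm)$.*
2. *If $\bar e>0$ and $R>0$, then $T_s\le C\theta/(LN_*)$. In this case, any deterministic bound on the number of requested labels is at least $N_*/C$.*

Theorem 1 allows a positive $\bar e$, and the second statement holds for every positive $\bar e$. Thus (12) is optimal in the worst case, apart from the term $\log\bar N$ added to $m+\log(1/\delta)$. The label count in Theorem 2 is optimal up to logarithms. In particular, when noise dominates, the sampling time must scale as $\theta^3/(Lm^2R^2)$, even for an analytic kernel and an exactly known initial constraint.

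## 5 CONCLUSION AND OPEN PROBLEMS

Exploration without CBF violations does not require the margin to dominate the model error or the noise. It suffices to collect about $N_*$ labels, up to logarithms, during the time $\theta/L$ in which the constraint can change by one margin. In the worst case, this rate is also necessary.

**Limitations and Open Problems.** The numerical constants are large and have not been optimized, and we report no experiments. For a general input set, evaluating (9) and finding the pairs in (8) may be computationally hard. The term $m\chi$ is then of order $m^{3/2}$, and we do not know whether this is necessary.

With perfectly exact states, only the first lower bound is proved, since differences of $h$ can then replace noisy labels. The hard systems start on the boundary of $\mathcal C$, and their function $\alpha$ becomes steeper as $\bar e$ decreases. Theorem 3 therefore does not exclude slower sampling for interior initial states and bounded slope of $\alpha$.

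## A PROOFS FOR THEORETICAL GUARANTEES

### A.1 Learning Error Bounds for GP Regression

Let $\Phi(x,u)=(k_\phi(\cdot,x),u_1k_{\psi_1}(\cdot,x),\dots,u_mk_{\psi_m}(\cdot,x))$, an element of the direct sum of the base Hilbert spaces. This is a feature map for $k$. By Assumption 2, $c-\tilde c=\langle F,\Phi\rangle$ for some $F$ with $\|F\|\le B$. Put $\bar k=\max_{\mathcal C\times\mathcal U}\|\Phi\|^2$.

The first lemma combines the projection argument of Vakili et al. (2021) with the use of growing regularization by Whitehouse et al. (2023).

**Lemma 1 (Choice of Parameters).** *There are parameters satisfying (5).*

*Proof.* Suppose that all features lie within distance $\varepsilon$ of a $d$-dimensional subspace. Orthogonal projection splits any Gram matrix of at most $N$ points as $K=K'+K''$, with both parts positive semidefinite. Here $K'$ has rank at most $d$ and trace at most $N\bar k$, and $K''$ has trace at most $N\varepsilon^2$. Concavity of $\log\det$ gives

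$$\gamma_N\le d\log(1+N\bar k/\sigma_{\rm on}^2)+N\varepsilon^2/\sigma_{\rm on}^2.\tag{14}$$

The feature set is compact, so such a subspace exists for $\varepsilon=\zeta/(3B)$. Choose $a>0$ with $d\log(1+a\bar k)\le a\varepsilon^2$, and set $\sigma_{\rm on}^2=\bar N/a$. Then $\gamma_{\bar N}\le2a\zeta^2/(9B^2)$ for every $\bar N$. As $\bar N\to\infty$, we have $\beta\to2B$. The left side of the inequality in (5) therefore tends to $a\zeta^2/(4B^2)$, which is larger. □

**Lemma 2 (Uniform Error Bound).** *The GP always holds fewer than $\bar N$ points. Under (11), with probability at least $1-\delta/2$, every posterior of the run satisfies $|c-\hat c|\le b$ on $\mathcal C\times\mathcal U$.*

*Proof.* Every added point has posterior standard deviation $\sigma_i\ge\zeta/\beta$ just before it is added. Since

$$\log\det(I+\sigma_{\rm on}^{-2}K)=\sum_i\log(1+\sigma_i^2/\sigma_{\rm on}^2),$$

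a data set of $\bar N$ points would contradict (5).

Let $\Phi_i$ be the features of the added points, and put $V=\sigma_{\rm on}^2I+\sum_i\Phi_i\Phi_i^*$. We use the following result (Abbasi-Yadkori, 2013; Whitehouse et al., 2023, Theorem 1). For predictable features in a separable Hilbert space and conditionally $R$-sub-Gaussian noise, with probability at least $1-\delta/2$ and simultaneously at all times,

$$\Big\|\sum_i\omega_i\Phi_i\Big\|_{V^{-1}}^2\le R^2\big(\log\det(I+\sigma_{\rm on}^{-2}K)+2\log(2/\delta)\big).$$

Steps without a GP update are assigned the zero feature.

Each label has the form $\langle F,\Phi_i\rangle+\omega_i+e_i$ with $|e_i|\le L'\bar e$. Thus

$$\Big\|\sum_ie_i\Phi_i\Big\|_{V^{-1}}\le\Big(\sum_ie_i^2\Big)^{1/2}\le B\sigma_{\rm on}.$$

The ridge estimate satisfies $\hat F-F=V^{-1}\big(-\sigma_{\rm on}^2F+\sum_i(\omega_i+e_i)\Phi_i\big)$, and hence $\|\hat F-F\|_V\le\beta\sigma_{\rm on}$. The claim follows from $\sigma=\sigma_{\rm on}\|\Phi\|_{V^{-1}}$ and the Cauchy–Schwarz inequality. □

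### A.2 Geometry of the Exploration Caps

The general case of the next lemma is a standard exchange argument for D-optimal designs; see Madan et al. (2019).

**Lemma 3 (Exploratory Pairs).** *For every $p$, there are $2m$ pairs in $\mathcal E_p$ that satisfy (8).*

*Proof.* Choose $z_1,\dots,z_{2m}\in\mathcal E_p-\mathcal E_p$ to maximize $\det M$, where $M=\sum_iz_iz_i^\top$. The maximum is positive. Take any $z=z_{2m+1}\in\mathcal E_p-\mathcal E_p$ and put $M'=M+zz^\top$. The matrix determinant lemma and maximality give

$$(m+1)\det M'=\sum_{i=1}^{2m+1}\det(M'-z_iz_i^\top)\le(2m+1)\det M.$$

Since $\det M'=(1+z^\top M^{-1}z)\det M$, we obtain $z^\top M^{-1}z\le1$. Hence $g^\top z\le\|Zg\|$, which is the first inequality in (8). The second holds with $\chi=\sqrt{2m}$ because $|z_i^\top g|\le\operatorname{osc}(g)$.

For the ball, $\mathcal E_p$ is a spherical cap with axis $p$; any axis will do if $p=0$. Let $H\le2$ be its height and $D\le2$ the diameter of its widest cross-section orthogonal to the axis. Take the chord along the axis and $m-1$ orthogonal diameters of that cross-section, and use each twice. Splitting $g$ into its axial and orthogonal parts gives

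$$\|g\|_p\le H|g_\parallel|+D\|g_\perp\|\le\sqrt{2H^2g_\parallel^2+2D^2\|g_\perp\|^2}=\|Zg\|\le\sqrt8\|g\|=\sqrt2\operatorname{osc}(g).\qquad\square$$

**Lemma 4 (Stability of Caps).** *If $\|q-p\|_p\le1/2$, then $\operatorname{gap}_q\le2$ on $\mathcal E_p$, and $\|g\|_q\le2\|g\|_p$ for all $g$.*

*Proof.* Let $v$ maximize $p^\top u$. For $u\in\mathcal U$, put $s(u)=\max\{1,\operatorname{gap}_p(u)\}$. By convexity, $v+(u-v)/s(u)\in\mathcal E_p$, so

$$|(q-p)^\top(u-v)|\le s(u)/2.$$

For every $u'\in\mathcal U$, this gives $q^\top(u'-v)\le-\operatorname{gap}_p(u')+s(u')/2\le1/2$. For $u\in\mathcal E_p$, it gives $q^\top(v-u)\le3/2$. Adding these inequalities proves the first claim.

If $u\in\mathcal E_q$, then $1\ge q^\top(v-u)\ge\operatorname{gap}_p(u)-s(u)/2$, which forces $\operatorname{gap}_p(u)\le2$. Thus $\mathcal E_q\subset v+2(\mathcal E_p-v)$, and the second claim follows. □

### A.3 Accuracy of the Local Estimate

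Put $q(t)=\lambda\psi(x(t))/\nu$, with the current value of $\lambda$. For fixed $\lambda$, and while the state is in $\mathcal C$, (4) and (11) imply

$$\operatorname{osc}(q(t)-q(t'))\le\frac{2L|t-t'|}\nu,\qquad\frac{m(r+\chi)\rho}{\nu}\le\frac1{512}.\tag{15}$$

We also have $\rho\le\nu/1024$ and $\zeta\le\nu/16$.

A complete batch consists of $r$ sweeps through the pairs, each lasting $6m$ steps. For an opened batch, let $\xi_i$ be the average of $\omega_l-\omega_{l+1}$ over the $r$ scheduled uses of pair $i$. The schedule is fixed when the batch opens, so $\xi\in\mathbb R^{2m}$ is defined even if the batch is later discarded.

**Lemma 5 (Batch Noise).** *With probability at least $1-\delta/2$, every opened batch satisfies $\|\xi\|\le\nu/32$.*

*Proof.* We may assume $R>0$. Given the history when a batch opens, the $\xi_i$ are independent and sub-Gaussian with variance proxy $s^2=2R^2/r$. For an independent standard normal variable $X$,

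$$\mathbb Ee^{\xi_i^2/(4s^2)}=\mathbb Ee^{X\xi_i/(\sqrt2s)}\le\mathbb Ee^{X^2/4}=\sqrt2.$$

Markov's inequality yields $\mathbb P\big(\|\xi\|^2>8R^2(m+\ell)/r\big)\le e^{-\ell}$. For $\ell=\log(2(\bar N+J)/\delta)$, the threshold is at most $(\nu/32)^2$ by (10).

Every batch after start-up begins with a GP probe. By Lemma 2, at most $\bar N+J$ batches are opened. A union bound completes the proof. □

**Proposition 1 (Renewal of Accuracy).** *Suppose that a batch opens at time $s$ with*

$$\|q(s)-p\|_p\le1/4,\tag{16}$$

*and that $\|\xi\|\le\nu/32$. As long as the state remains in $\mathcal C$, we have $\|q(t)-p\|_p\le1/2$ throughout the batch. If the batch is completed at time $s'$, the updated $p$ and $\lambda$ satisfy (16) at $s'$.*

*Proof.* By (15), any two values of $q$ during the batch differ by at most $12mr\rho/\nu\le1/32$ in the norm $\|\cdot\|_p$. This proves the first claim.

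A record of pair $i$ made at steps $l$ and $l+1$ equals

$$z_i^\top q(t_l)+(\omega_l-\omega_{l+1})/\nu+e,\qquad|e|\le3\rho/\nu.$$

One term $\rho$ comes from (4), and two come from evaluating $\tilde c$ at measured states.

Let $s_j$ be the start of sweep $j$, and let $t_{j,i}$ be the first instant of pair $i$ in that sweep. Consider the vector with entries $z_i^\top(q(t_{j,i})-q(s_j))$. By telescoping, it is a sum of at most $6m$ vectors. Each is obtained from some $Z(q(t_{l+1})-q(t_l))$ by setting certain coordinates to zero. By (8) and (15), the sum has Euclidean norm at most $12m\chi\rho/\nu$.

Put $\bar q=r^{-1}\sum_jq(s_j)$. Averaging over the sweeps gives

$$\|\bar d-Z\bar q\|\le\frac1{32}+\big(12m\chi+3\sqrt{2m}\big)\frac\rho\nu\le\frac1{32}+\frac{15m\chi\rho}{\nu}.$$

Let $p'=(Z^\top Z)^{-1}Z^\top\bar d$. The vector $Z(p'-\bar q)$ is an orthogonal projection of $\bar d-Z\bar q$. By (8), the same bound therefore holds for $\|p'-\bar q\|_p$. Since $\|\bar q-q(s')\|_p\le12mr\rho/\nu$, we obtain

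$$\|p'-q(s')\|_p\le\frac1{32}+\frac{15}{512}\le\frac1{16}.$$

It follows that $\|p'-p\|_p\le1/16+1/32+1/4\le1/2$. Lemma 4 now gives $\|p'-q(s')\|_{p'}\le1/8$.

If $p'$ and $\lambda$ are doubled, then so is $q(s')$. Because $\mathcal E_{2p'}\subset\mathcal E_{p'}$, we have $\|2p'-2q(s')\|_{2p'}\le1/4$. □

### A.4 Recursive Feasibility and Probabilistic Safety

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 5, which hold together with probability at least $1-\delta$. Let $\tau=\sup\{t:x([0,t])\subset\mathcal C\}$. We show by induction over filter steps and rounds that, up to and including time $\tau$:

- every prescribed input exists;
- $c(x(t),u(t))\ge\rho$;
- (16) holds whenever a filter step or round begins with no open batch.

Initially, $\|q(0)-p\|_p\le2^{-J}W/\nu\le1/4$. Proposition 1 preserves (16) across completed batches. There are three kinds of step to check.

**Start-up inputs and pairs.** Start-up lasts $6mrJ$ steps. During this time, (4) and (11) give $c(x(t),u_\circ)\ge3\theta_\circ/4\ge3\theta/8$.

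During any batch, Proposition 1 and Lemma 4 show that every $u\in\mathcal E_p$ satisfies

$$\lambda c(x(t),u)=\lambda\max_{u'\in\mathcal U}c(x(t),u')-\nu\operatorname{gap}_{q(t)}(u)\ge\lambda\theta-\theta/4.\tag{17}$$

Since $c$ is affine in the input, $c(x(t),(1-\lambda)u_\circ+\lambda u)\ge\theta/8$ during start-up. For $\lambda=1$, the lower bound is $3\theta/4$. Both bounds exceed $\rho$.

**GP probes.** Here $\lambda=1$ and $v\in\mathcal E_p$, so (17) covers the case in which the probe is $v$. In the other case, $b(\hat x_k,v)<\zeta$, and thus

$$\hat c(\hat x_k,v)\ge3\theta/4-\rho-\zeta\ge\theta/2.$$

Hence $v\in\mathcal A_k$ and the first condition in (9) holds. The second condition must fail, so $u'$ exists. By continuity, $b=\zeta$ at some point $u_k$ of $[v,u']$. This point belongs to the convex set $\mathcal A_k$, so $c(\hat x_k,u_k)\ge3\rho$. The sensor error and the holding interval each cost at most $\rho$, which leaves $c(x(t),u_k)\ge\rho$.

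**Filter steps.** By (9), the set $\mathcal A_k$ is nonempty and all its points are feasible for (6). The applied input satisfies $c(\hat x_k,u_k)\ge3\rho$, and hence $c(x(t),u_k)\ge\rho$ as before.

For the new vector $p=\hat\psi(\hat x_k)/\nu$, every $u\in\mathcal E_p$ has $\hat c(\hat x_k,u)\ge\theta/2-\nu$. Thus $\mathcal E_p\subset\mathcal A_k$. On this cap, $|c(x(t_{k+1}),u)-\hat c(\hat x_k,u)|\le\zeta+2\rho$. Taking differences between two inputs gives

$$\|q(t_{k+1})-p\|_p\le2(\zeta+2\rho)/\nu\le1/4.$$

This completes the induction.

Suppose that $\tau<\infty$. Then $h(x(\tau))=0$, and the right derivative of $h(x(t))$ at $\tau$ equals $c(x(\tau),u(\tau))\ge\rho>0$. The state therefore remains in $\mathcal C$ beyond $\tau$, a contradiction. This proves the first statement.

For the second statement, consider a filter step and an input $u$ with $c(\hat x_k,u)\ge3\rho+2\zeta$. Suppose that $u\notin\mathcal A_k$. A maximizer $\hat v$ of $\hat c(\hat x_k,\cdot)$ lies in $\mathcal A_k$ and satisfies

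$$c(\hat x_k,\hat v)\ge\theta/2-\zeta>3\rho+2\zeta.$$

The segment $[\hat v,u]$ contains a point $u''\ne u$ with $\hat c(\hat x_k,u'')=3\rho+\zeta$. Since $u''\in\mathcal A_k$, (9) gives $c(\hat x_k,u'')\le3\rho+2\zeta$. But $c$ is affine along the segment, so $c(\hat x_k,u'')>3\rho+2\zeta$. This contradiction shows that $u\in\mathcal A_k$, and so $u$ is feasible. □

### A.5 Sample Complexity of Event-Triggered Learning

*Proof of Theorem 2.* Start-up takes $6mrJ$ steps. Every later round takes three steps and adds one point to the GP, so Lemma 2 gives the count. Condition (13) implies the inequality in (5) because $\log(1+s)\ge s/(1+s)$.

After rescaling, a squared exponential kernel has the features

$$e_a(x)=x^ae^{-\|x\|^2/2}/\sqrt{a!},\qquad a\in\mathbb N_0^n.\tag{18}$$

If $\|x\|^2\le M$, the features of degree greater than $D$ have total squared size at most $\sum_{j>D}M^j/j!\le e^{2M}2^{-D}$. Since $\|u\|\le1$, (14) applies with $d\le(m+1)(D+1)^n$ and $\varepsilon^2=O(2^{-D})$. Taking $D=\lceil\log_2(e+N/\sigma_{\rm on}^2)\rceil$ gives

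$$\gamma_N=O\big(m\log^{n+1}(e+N/\sigma_{\rm on}^2)\big).$$

For $\sigma_{\rm on}=R/B$, we have $\beta^2\sigma_{\rm on}^2=O\big(R^2(\gamma_{\bar N}+\log(2/\delta))\big)$. Thus (13) has a solution $\bar N=\tilde O(m+m^2R^2/\theta^2)$. By (10), $mrJ$ obeys the same bound. □

### A.6 Lower Bounds

We reduce safe control to the estimation of a direction. Bounds of the following type are known for linear bandits (Shamir, 2015; Maiti et al., 2026). We prove the version needed here.

**Lemma 6 (Estimating a Direction).** *Consider a procedure that makes at most $N$ adaptive queries $u$ in the unit ball. Each query returns $a\,w^\top u$ plus independent $\mathcal N(0,R^2)$ noise. The coefficient $a$ is known, may vary between queries, and satisfies $|a|\le\bar a$. Suppose that the output $\bar u$ lies in the unit ball and, for some $\delta\le1/16$,*

$$\mathbb P_w(w^\top\bar u\ge15/16)\ge1-2\delta\qquad\text{for every unit vector }w.$$

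*Then*

$$N\ge\max\Big\{\frac m3,\ \frac{m^2R^2}{4\bar a^2},\ \frac{mR^2\log(1/\delta)}{4\bar a^2}\Big\}.$$

*Proof.* **First bound.** Assume $N<m$, draw $w$ uniformly from the sphere, and reveal the values $w^\top u$ without noise. Condition on the internal randomness of the procedure. By orthogonalizing and padding, we may assume that the queries $v_1,\dots,v_N$ are orthonormal.

Given the first $j$ answers, the component of $w$ orthogonal to $v_1,\dots,v_j$ is uniform on a sphere in that orthogonal complement. Induction gives $\mathbb E(w^\top v_j)^2=1/m$ for each $j$. The unobserved component has conditional mean zero, so $\mathbb E\,w^\top\bar u\le\sqrt{N/m}$. By hypothesis,

$$\mathbb E\,w^\top\bar u\ge\tfrac78\cdot\tfrac{15}{16}-\tfrac18>1/\sqrt3.$$

**Second bound.** From now on, assume $R>0$. Draw $w$ uniformly from $\{\pm m^{-1/2}\}^m$, and let $w^{(i)}$ be $w$ with coordinate $i$ flipped. The chain rule for relative entropy gives

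$$\frac1m\sum_i\mathrm{KL}(\mathbb P_w\|\mathbb P_{w^{(i)}})\le\frac{2N\bar a^2}{m^2R^2}.$$

By the inequalities of Pinsker and Jensen, the expected fraction of coordinates in which $\bar u$ has the wrong sign is at least $\frac12\big(1-\bar a\sqrt N/(mR)\big)$. On the success event, this fraction is at most $\|\bar u-w\|^2\le1/8$. Its expectation is therefore at most $1/4$, and the bound follows.

**Third bound.** Run the procedure with $w=0$. Some coordinate $i$ satisfies $\mathbb E_0\sum u_i^2\le N/m$, where the sum runs over the queries. For one of the vectors $w=\pm e_i$, the event $E=\{w^\top\bar u\le0\}$ has $\mathbb P_0(E)\ge1/2$. Since $\mathbb P_w(E)\le2\delta$, data processing gives

$$\frac{N\bar a^2}{2mR^2}\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\ge\frac12\log\frac1{2\delta}-\log2\ge\frac18\log\frac1\delta.\qquad\square$$

*Proof of Theorem 3.* **The systems.** Put $\Omega=L/(4B)$ and $s=1-\|x\|^2$. For a parameter $\kappa\ge0$, define

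$$h(x)=\frac B\Omega s,\qquad\alpha(h)=\theta\frac{(1+\kappa)s}{1+\kappa s}\quad(0\le s\le1),\qquad g(x)=Bx_1x_2e^{-\|x\|^2/2}.$$

Extend $\alpha$ linearly to an extended class-$\mathcal K_\infty$ function. The safe set is the unit disk. For each unit vector $w\in\mathbb R^m$, let

$$c_w(x,u)=\theta-|g(x)|+g(x)w^\top u,\qquad\dot x=\Omega\begin{pmatrix}-x_2\\x_1\end{pmatrix}-\frac\Omega{2B}\,\frac{c_w(x,u)-\alpha(h(x))}{\|x\|^2}\,x,\tag{19}$$

with $x(0)=(1,0)$. The nominal model is (19) with $w=0$.

On the disk, $\theta-\alpha(h)=\theta\|x\|^2/(1+\kappa s)$. The maps $xg(x)/\|x\|^2$ and $x|g(x)|/\|x\|^2$ are Lipschitz when set to zero at the origin. Thus (19) defines a locally Lipschitz control-affine system. It satisfies $\dot h+\alpha(h)=c_w$.

Since $|g|\le B\|x\|^2/2$ and $\theta\le B$, the speed on the disk is at most $2\Omega$. Polar coordinates give $\|\nabla g\|\le B$ there. Hence $L'=2B$ is valid, as is the rate bound $2B\cdot2\Omega=L$.

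By (18), $g$ has norm at most $B$ in the reproducing kernel Hilbert space. Since $\Delta\phi=0$ and $\Delta\psi_i=w_ig$, Assumption 2 holds. Finally, $\max_uc_w(x,u)=\theta$ and $c_w(x(0),\cdot)\equiv\theta$. This gives Assumptions 3 and 4, with $W=0$.

**Safety identifies $w$.** Let $t_*=512\theta/L$, so that $\Omega t_*\le1/2$. While the state is in $\mathcal C$, the bound $c_w\le\theta$ gives $(1+\kappa s)\dot s\le\Omega\theta/B$. For such times $t\le t_*$, we obtain $s+\kappa s^2/2\le1/512$. In particular,

$$0\le s\le\min\{1/2,\ \kappa^{-1/2}\}.\tag{20}$$

The polar angle of $x(t)$ equals $\Omega t$, and therefore

$$g(x(t))=\tfrac B2\|x\|^2e^{-\|x\|^2/2}\sin(2\Omega t)\ge\tfrac14B\Omega t=Lt/16.$$

Define $\bar u=2t_*^{-2}\int_0^{t_*}t\,u(t)\,dt$, which lies in the unit ball. Suppose that the state is safe on $[0,t_*]$. Then $\alpha(h)\ge0$ on this interval, and

$$0\le h(x(t_*))\le\int_0^{t_*}\Big(\theta-\frac{Lt}{16}\big(1-w^\top u(t)\big)\Big)dt=\theta t_*-\frac{Lt_*^2}{32}(1-w^\top\bar u).$$

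Hence safety implies $w^\top\bar u\ge15/16$. The vector $\bar u$ depends only on the inputs $u_0,\dots,u_{N_0}$, where $N_0=\lfloor t_*/T_s\rfloor$.

**The case $\bar e=0$ or $R=0$.** Take $\kappa=0$ and an exact sensor. The motion and the label at step $k$ depend on $w$ only through $w^\top u_k$. With $N_0$ noiseless queries, one can therefore simulate the controller up to its choice of $u_{N_0}$ and output $\bar u$. The output is set to zero if the simulated state exits earlier. Lemma 6 gives $N_0\ge m/3$, so $T_s\le3t_*/m$.

**The case $\bar e>0$ and $R>0$.** Choose $\kappa$ so large that

$$\kappa^{-1/2}\le\bar e,\qquad(N_0+1)B\kappa^{-1/2}/R\le\delta.$$

On $[0,t_*]$, let the sensor return $\hat x_k=(\cos\Omega t_k,\sin\Omega t_k)$, and let it be exact afterwards. By (20), these readings are admissible while the state is in $\mathcal C$. On $[0,t_*]$, they do not depend on $w$.

Consider an ideal experiment that gives the controller the same readings, but labels with mean $a_kw^\top u_k$, where $a_k=g(\hat x_k)$. These coefficients are known and satisfy $|a_k|\le B\Omega t_*=128\theta$.

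As long as the real state is safe and the two histories agree, the real and ideal label means differ by at most $B\kappa^{-1/2}$. Their Gaussian laws then have total variation distance at most $B\kappa^{-1/2}/R$. Couple the labels maximally at each such step, and use the same controller randomness in both experiments. With probability at least $1-2\delta$, the real run is safe and the two runs have the same inputs on $[0,t_*]$.

The ideal experiment thus satisfies the hypothesis of Lemma 6 with $\bar a=128\theta$. The lemma applies with $N=N_0$, and also with $N$ equal to any deterministic bound on the number of requested labels. Both numbers are therefore at least an absolute constant times $N_*$. Since $T_s\le t_*/N_0$ and $N_*\ge m$, both statements follow. □
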